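# Stable truncation of matrices with ill-determined numerical rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated singular value decomposition is sensitive to errors in the matrix unless the singular values have a gap at the truncation index $k$. It is shown that no gap is needed if singular vectors near the cut-off may be mixed at random. Let the mixing extend $d$ indices, and a further distance $\Delta$, to each side of $\sigma_k$, where $25\le d\le k\le n/4$. A single rule is constructed for all real $m\times n$ matrices with $m\ge n$ and $\sigma_{k+d}\ge2\Delta$. Under a perturbation $E$ independent of the random choice, its subspace moves by at most $C(\sqrt{k/d}+\ln(n/k))\|E\|/\Delta$ in the fourth mean, and no rule has a bound of smaller order. For algebraically or stretched-exponentially decaying singular values, the resulting method has the accuracy and the perturbation bound of Tikhonov regularization, up to constants depending on the decay exponent. Finally, the numerical rank of any matrix can be chosen, within a tolerance $\Delta$, so that such a perturbation changes it with probability at most $C\,2^{\log^*n}\|E\|/\Delta$. This order is also optimal.

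**Key words:** truncated singular value decomposition, regularization, gap-free perturbation theory, numerical rank, randomization.

## 1. Introduction

Consider the least squares problem

$$\min\|b-Ax\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n, \tag{1}$$

with an ill-conditioned matrix. Unmarked norms are 2-norms, and $C,c$ denote positive absolute constants. The two standard remedies are Tikhonov regularization,

$$x_\lambda=A_\lambda^Ib,\qquad A_\lambda^I=(A^TA+\lambda^2I)^{-1}A^T,$$

and the truncated singular value decomposition (TSVD), $x_k=A_k^+b$.

Hansen [10] compared the two methods. His perturbation bounds for the TSVD, like those of Wedin [18], contain the reciprocal of the gap $\sigma_k-\sigma_{k+1}$. He therefore distinguished matrices with a *well-determined* numerical rank, which have a gap, from those with an *ill-determined* one. For the second class, which includes the usual discretizations of ill-posed problems, no small bound could be guaranteed. Tikhonov regularization needs no such distinction.

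The question studied here is whether this weakness belongs to the TSVD alone, or to every method that solves (1) on a dominant $k$-dimensional subspace computed from $A$. A method sees only the perturbed matrix, so one rule must serve all matrices. We allow the rule to mix the singular vectors within $d$ indices and a further distance $\Delta$ of the cut-off. It may also use a random seed, which is the same for $A$ and $A+E$ and is independent of $E$. There are three results.

1. For $25\le d\le k\le n/4$, on the matrices with $\sigma_{k+d}\ge2\Delta$, the best Lipschitz constant of such a subspace, in the fourth mean, has the exact order
$$\frac{\sqrt{k/d}+\ln(n/k)}{\Delta}.$$

2. For the regular spectra of Section 5, the same rule has a local constant of order at most $\|A_k^+\|_F/\sqrt d$. When enough singular values are discarded, this is optimal for each such spectrum among globally Lipschitz rules. Many singular values near the cut-off are thus an advantage. For $\sigma_j=j^{-a}$ the constant falls from order $k/\sigma_k$ to order $1/\sigma_k$.

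3. For randomized determination of the numerical rank with tolerance $\Delta$, the best constant has the exact order $2^{\log^*n}/\Delta$. Here $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ down to at most 1.

Section 2 defines the rule and compares it with regularization. Section 3 contains the perturbation theory and Section 4 the lower bounds. Section 5 treats the spectra of ill-posed problems, and Section 6 the numerical rank.

Later work on the exact TSVD has sharpened the bounds and confirmed the role of the gap [2,4,17]. Hansen [11] analysed TSVD solutions with ill-determined rank under the discrete Picard condition. Drineas and Ipsen [8] showed that the low-rank approximation *error* needs no gap, which does not make the subspace or the solution stable. Woodruff and Zhou [19] limit the total movement of a subspace along a stream of updates. To my knowledge, the bounds above have no counterpart in this literature.

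Several ideas are borrowed. Gaussian test matrices come from the randomized range finder [9]. Stability with a shared seed is the notion used in [12,13]. Projections that are free only inside a spectral window are the spectral sections of [14]. The recursions of Section 6 adapt those for the interior point problem in differential privacy [1,5].

## 2. Truncation rules and standard-form regularization

Let $A=U\Sigma V^T$ be the thin SVD, with $\sigma_1\ge\dots\ge\sigma_n$ and singular vectors $u_i,v_i$. Fix $\Delta>0$ and integers $1\le d\le k$ with $k+d\le n$. Put

$$\mathcal A=\{A:\sigma_{k+d}\ge2\Delta\},\qquad \alpha=\sigma_{k+d}-\Delta,\qquad\beta=\sigma_{k-d+1}+\Delta .$$

The interval $(\alpha,\beta)$ is called the *window*, and $\nu$ is the number of singular values in it.

A *truncation rule* assigns to each $A\in\mathcal A$ and each value of a random seed, measurably, an orthogonal projector $P(A)$ of rank $k$. For each $A$ it must satisfy, almost surely,

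$$Pv_i=v_i\ \text{ if }\sigma_i\ge\beta,\qquad Pv_i=0\ \text{ if }\sigma_i\le\alpha. \tag{2}$$

The TSVD is one such rule. Write $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. A rule has *constant* $L$ if

$$\big[\|P(A)-P(\tilde A)\|\big]_4\le L\|A-\tilde A\|\qquad(A,\tilde A\in\mathcal A). \tag{3}$$

Our rule uses two overlapping filters. Let $h$ vanish on $(-\infty,0]$, with $h'$ the symmetric triangular function of height 2 on $[0,1]$. Set $q=1+\lceil\ln(n/d)\rceil$ and

$$f(x)=\frac1q\,h\Big(\frac{4x}\Delta+2\Big)^q+\Big(1-\frac1q\Big)h\Big(\frac{4x}\Delta+1\Big).$$

This is a nondecreasing $C^1$ function, equal to 0 for $x\le-\Delta/2$ and to 1 for $x\ge0$. It satisfies

$$f'\le\frac8\Delta\min\{1,(qf)^{1-1/q}\},\qquad\|f(M)-f(M')\|\le\frac{16}\Delta\|M-M'\| \tag{4}$$

for symmetric $M,M'$. The first inequality follows by differentiation. For the second, $h'$ is the Fourier transform of a measure of total variation 2. Hence $\|h(M)-h(M')\|\le2\|M-M'\|$, and taking the $q$th power costs a factor $q$.

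Put $N=m+n$ and

$$H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad\Phi=f(H-tI),\qquad\Psi=f(sI-H).$$

The $n$ largest eigenvalues of $H$ are the $\sigma_i$. The thresholds $t,s$ are chosen so that the filters exceed the dimensions $k$ and $N-k$ by the same amount.

**Lemma 2.1.** *There are functions $t(A),s(A)$, each with Lipschitz constant 1, such that $\alpha+\Delta/2\le t\le s\le\beta-\Delta/2$ and*

$$\operatorname{tr}\Phi^2=k+D,\qquad\operatorname{tr}\Psi^2=N-k+D \tag{5}$$

*for some real $D\ge d$.*

*Proof.* The continuous function $D_1(x)=\operatorname{tr}f(H-xI)^2-k$ is nonincreasing, and $D_2(x)=\operatorname{tr}f(xI-H)^2-(N-k)$ is nondecreasing. Define

$$t_0=\max\{x:D_1(x)\ge d\},\quad s_0=\min\{x:D_2(x)\ge d\},\quad t_*=\max\{x:D_1(x)\ge D_2(x)\}.$$

Then $0\le t_0-\sigma_{k+d}\le\Delta/2$ and $0\le\sigma_{k-d+1}-s_0\le\Delta/2$. We have $D_1\ge D_2$ at $\min(t_0,s_0)$ and $D_1<D_2$ beyond $\max(t_0,s_0)$, so $t_*$ lies between $t_0$ and $s_0$.

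Take $t=\min(t_0,t_*)$ and $s=\max(s_0,t_*)$. If $t_0\le s_0$, then (5) holds with $D=d$. Otherwise $t=s=t_*$, and (5) holds with $D=D_1(t_*)\ge d$. Each of $t_0,s_0,t_*$ is monotone in the eigenvalues of $H$ and follows a common shift of them. Weyl's inequality gives the Lipschitz property. □

Since $t\le s$, corresponding eigenvalues of the two filters satisfy $\max(\phi_i,\psi_i)=1$. The seed is an $N\times k$ matrix $G$ with independent standard Gaussian entries. Let $\mathcal G$ be its range, and define

$$S=\{\Phi y:\Psi y\in\mathcal G\},\qquad S'=\{\Psi w:\Phi w\in\mathcal G^\perp\}. \tag{6}$$

By (5), almost surely

$$\mathcal G\cap\ker\Phi=0,\qquad\mathcal G^\perp\cap\ker\Psi=0. \tag{7}$$

Now $\Psi$ is the identity on $\ker\Phi$, and $\Phi$ is the identity on $\ker\Psi$. So (7) makes the maps $y\mapsto\Phi y$ and $w\mapsto\Psi w$ in (6) injective. Therefore $\dim S\ge k$ and $\dim S'\ge N-k$. The two spaces are orthogonal because $\Phi$ and $\Psi$ commute. Thus $\dim S=k$ and $S'=S^\perp$.

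Moreover $\ker\Psi\subset S\subset\operatorname{range}\Phi$. For $A\in\mathcal A$, the space $S$ therefore contains the eigenvectors $(u_i,v_i)$ with $\sigma_i\ge\beta$, and lies in the span of those with $\sigma_i>\alpha$. Its orthogonal projector has the form

$$\mathcal P=\frac12\begin{bmatrix}U\\V\end{bmatrix}\Pi\begin{bmatrix}U\\V\end{bmatrix}^T,\qquad\Pi=\operatorname{diag}(I,\Pi_W,0),$$

where $\Pi_W$ is a projector on the window indices. Define

$$P=V\Pi V^T,\qquad Q=U\Pi U^T,\qquad X=(QAP)^+,\qquad x_P=Xb. \tag{8}$$

Then $P$ is a truncation rule; on the null event where (7) fails, use the TSVD. The matrices $Q$ and $P$ are twice the diagonal blocks of $\mathcal P$, so they do not depend on the choice of SVD. Like $A_k^+$, the matrix $X$ is an outer inverse of $A$ of rank $k$.

**Theorem 2.2.** *Let $A\in\mathcal A$. Then $\|X\|\le1/\alpha$, and $\|I-AX\|$ and $\|I-XA\|$ are at most $2\beta/\alpha$. With $\lambda=\beta$, for all $x$ and $e$,*

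$$\|x-XAx\|\le\frac{4\beta}\alpha\|x-A_\lambda^IAx\|,\qquad\|Xe\|\le\frac{2\beta^2}{\alpha^2}\|A_\lambda^Ie\|. \tag{9}$$

*Proof.* In singular coordinates, $X$ equals $\Sigma^{-1}$ above the window, $(\Pi_W\Sigma_W\Pi_W)^+$ in it, and zero below it. The norm bounds follow from $\alpha I\preceq\Sigma_W\preceq\beta I$.

The matrix $I-XA$ vanishes above the window, and $\lambda^2/(\sigma_i^2+\lambda^2)\ge1/2$ elsewhere. This gives the first part of (9). For the second, $\sigma_i/(\sigma_i^2+\lambda^2)$ is at least $1/(2\sigma_i)$ above the window and at least $\alpha/(2\beta^2)$ in it. □

So when $\beta/\alpha$ is moderate, both parts of the error are dominated by those of regularization. The corresponding observation for the TSVD is in [7].

## 3. Perturbation theory for the randomized truncation

Let $\tilde A=A+E$ and $\tilde b=b+e$, where $E$ does not depend on $G$. A tilde marks quantities computed from the perturbed data with the same $G$. The sine of the largest subspace angle is

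$$\vartheta=\max\{\|\tilde P-P\|,\ \|\tilde Q-Q\|\}.$$

The reciprocal of the gap will be replaced by

$$\kappa(A)=\Big(\frac1d\sum_{i=1}^k\max\{\Delta,\ \sigma_i-\sigma_{k-d+1}\}^{-2}\Big)^{1/2}+\frac1\Delta\min\Big\{\sqrt{\frac\nu d},\ \ln\frac nd\Big\}. \tag{10}$$

The first term lies between $1/\Delta$ and $\sqrt{k/d}/\Delta$.

**Lemma 3.1.** *Let $\Phi,\Psi$ be diagonal with entries in $[0,1]$ and $\max(\phi_i,\psi_i)=1$, and let (5) hold with $D\ge25$. For any matrix put $|B|=\|B\|+D^{-1/2}\|B\|_F$. For each fixed $N\times N$ matrix $B$ there is a random variable $\xi$ with $[\xi]_4\le C|B|$ such that*

$$|w^TBy|\le\xi\,\|\Psi w\|\,\|\Phi y\|\qquad\text{whenever }\Psi y\in\mathcal G,\ \Phi w\in\mathcal G^\perp.$$

*Proof.* See the Appendix.

**Theorem 3.2.** *Assume that $d\ge25$ and $A,\tilde A\in\mathcal A$. Then*

$$[\vartheta]_4\le C\Big(\sqrt{\frac kd}+\ln\frac nk\Big)\frac{\|E\|}\Delta. \tag{11}$$

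*If $\|E\|\le\Delta$, then more precisely*

$$[\vartheta]_4\le C\|E\|\sup_{0\le\theta\le1}\kappa(A+\theta E). \tag{12}$$

*Proof.* Since $\vartheta\le1$, (11) is trivial for $\|E\|>\Delta$. Otherwise it follows from (12) and $\ln(k/d)\le2\sqrt{k/d}$.

To prove (12), apply the construction along the path $A+\theta E$, on which $\alpha\ge0$. The filters are deterministic Lipschitz functions of $\theta$.

*Step 1: almost surely, (7) holds on the whole path.* The function $\sigma_{\min}(\Phi G)$ is Lipschitz in $\theta$. If it had a zero, the integral of its reciprocal would be infinite. But that integral has finite expectation, by (5) and (A3) in the Appendix. The same argument applies to $\Psi$, because $\mathcal G^\perp$ is distributed as the range of an $N\times(N-k)$ Gaussian matrix.

Under (7), the kernel and image that define $S$ have maximal-rank defining maps, so they depend smoothly on $(\Phi,\Psi)$. Hence $\mathcal P$ is almost surely Lipschitz in $\theta$. By Minkowski's inequality, it suffices to prove $[\|\dot{\mathcal P}\|]_4\le C\kappa\|E\|$ at each $\theta$ where $t$ and $s$ are differentiable.

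*Step 2: the derivative.* Let $v=\Phi y\in S$ and $u=\Psi w\in S^\perp$, as in (6). Extend $y$ differentiably so that $\Psi y$ stays in $\mathcal G$. Then $w^T\Phi(\dot\Psi y+\Psi\dot y)=0$, and so

$$u^T\dot{\mathcal P}v=u^T\dot v=w^T\Psi(\dot\Phi y+\Phi\dot y)=w^T(\Psi\dot\Phi-\Phi\dot\Psi)y.$$

The derivative of an orthogonal projector satisfies $\|\dot{\mathcal P}\|=\|(I-\mathcal P)\dot{\mathcal P}\mathcal P\|$. Lemma 3.1, applied in an eigenbasis of $H$, gives

$$\big[\|\dot{\mathcal P}\|\big]_4\le C\big(|\dot\Phi|+|\dot\Psi|\big). \tag{13}$$

*Step 3: the filters.* Put $F=\dot H-\dot tI$, so that $\|F\|\le2\|E\|$. By (4), $\|\dot\Phi\|\le32\|E\|/\Delta$.

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $H$. By the Daleckii–Krein formula [3], $\dot\Phi_{ij}$ is $F_{ij}$ times the divided difference of $f$ at $\mu_i-t$ and $\mu_j-t$. If $\gamma_i$ bounds these differences for all $j\ge i$, then

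$$\|\dot\Phi\|_F^2\le2\|F\|^2\sum_i\gamma_i^2.$$

First let $\mu_i\ge t$. The filter is constant beyond $\beta$, so we may take

$$\gamma_i=\min\Big\{\frac8\Delta,\frac1{(\mu_i-\beta)_+}\Big\}\le\frac9{\max\{\Delta,\ \mu_i-\sigma_{k-d+1}\}}.$$

By (5), at most $D$ of these indices exceed $k$.

Next let $\mu_i<t$. By (4), we may take $\gamma_i=(8/\Delta)\min\{1,(q\phi_i)^{1-1/q}\}$. At most $\nu$ of these numbers are nonzero. Since $\phi_i^2+\psi_i^2=1+\phi_i^2\psi_i^2$, (5) implies

$$\|\Phi\Psi\|_F^2=2D. \tag{14}$$

The present indices have $\psi_i=1$, so their $\phi_i^2$ sum to at most $2D$. Hölder's inequality gives

$$\frac1D\sum_{\mu_i<t}\gamma_i^2\le\frac{64}{\Delta^2}\min\Big\{\frac\nu D,\ 2q^2\Big(\frac\nu D\Big)^{1/q}\Big\}.$$

Here $D\ge d$ and $(\nu/D)^{1/q}\le(n/d)^{1/q}\le3$. Altogether, $|\dot\Phi|\le C\kappa\|E\|$.

For $\Psi$, the divided differences with $j\ge i$ vanish unless $\mu_i>s$. They then obey the bound of the first case. Thus $|\dot\Psi|\le C\kappa\|E\|$ as well, and (13) completes the proof. □

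The angle controls the pseudoinverse and the solution. The next result, combined with Theorem 3.2, is the gap-free counterpart of Theorems 3.2 and 3.4 in [10].

**Theorem 3.3.** *Assume that $A,\tilde A\in\mathcal A$ and $\|E\|\le\Delta/4$, and put $r_P=b-Ax_P$. Then*

$$\|\tilde X-X\|\le\frac{2\|E\|+6\beta\vartheta}{\alpha^2},$$

$$\|\tilde x_P-x_P\|\le\frac4\alpha\Big(\|e\|+\|E\|\,\|x_P\|+\vartheta\big(\|r_P\|+\beta\|x_P\|\big)\Big). \tag{15}$$

*Proof.* We have $Q(I-AX)=0$, $(I-\tilde X\tilde A)\tilde P=0$, $\tilde X=\tilde X\tilde Q$ and $X=PX$. Hence

$$\tilde X-X=\tilde X(\tilde Q-Q)(I-AX)+(I-\tilde X\tilde A)(\tilde P-P)X-\tilde XEX.$$

Also $\tilde x_P-x_P=\tilde Xe+(\tilde X-X)b$. Apply Theorem 2.2, using $\tilde\alpha\ge3\alpha/4$ and $\tilde\beta\le5\beta/4$. □

## 4. Lower bounds for all truncation rules

The two terms in (11) have different causes. To exhibit them, it is enough to consider matrices $UMV^T$ with $U,V$ fixed and $M$ symmetric positive semidefinite. We use the coordinates given by $V$ and write $P(M)$.

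The logarithm comes from multiplicities that grow quickly below the cut-off.

**Theorem 4.1.** *Every truncation rule with constant $L$ satisfies $L\ge J/(4\Delta)$, where $J=\lfloor\log_4(n/(k+d))\rfloor$.*

*Proof.* Assume $J\ge1$. Choose a uniformly random flag $V_0\subset\dots\subset V_J$ with $\dim V_j=4^j(k+d)$, independently of the seed. Let $\Gamma_j$ project onto $V_j$, and put $V_{-1}=0$. Set

$$M=\Delta I+\frac\Delta J\sum_{j=0}^{J-1}\Gamma_j.$$

Then $\sigma_{k+d}=2\Delta$, and (2) puts the range of $P=P(M)$ inside $V_{J-1}$. So for one of the two parity classes $\mathcal J\subset\{0,\dots,J-1\}$, the projector $\Gamma=\sum_{j\in\mathcal J}(\Gamma_j-\Gamma_{j-1})$ satisfies $\mathbb E\operatorname{tr}(P\Gamma)\ge k/2$.

Resample each $V_j$, $j\in\mathcal J$, uniformly between $V_{j-1}$ and $V_{j+1}$. This gives $M'$ and $P'=P(M')$. The changes occur in mutually orthogonal subspaces, so $\|M-M'\|\le\Delta/J$.

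Given the new flag and the seed, the mean of the old $\Gamma_j-\Gamma_{j-1}$ is $\Gamma_{j+1}-\Gamma_{j-1}$ times a dimension ratio of at most $1/4$. Hence $\mathbb E\operatorname{tr}(P'\Gamma)\le k/4$.

The matrix $P-P'$ has at most $k$ positive eigenvalues, so $\operatorname{tr}((P-P')\Gamma)\le k\|P-P'\|$. Thus $1/4\le\mathbb E\|P-P'\|\le L\Delta/J$. □

The square root is topological. Whenever a dominant singular vector makes a half turn, the part of the subspace inside the window must reverse its orientation.

**Theorem 4.2.** *Consider a truncation rule with some finite constant in (3). Let $A\in\mathcal A$ have at least $\max(k,\nu)$ singular values not exceeding $\alpha$. Suppose that, for some $\rho_0>0$, the inequality in (3) holds with constant $L$ for all pairs within distance $\rho_0$ that have the same singular values as $A$. Then*

$$L^2\ge\frac1{12\nu}\sum_{i=1}^k\max(\sigma_i,\beta)^{-2}. \tag{16}$$

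*Proof.* Pair each window coordinate with a different coordinate below the window. Conjugate $\Sigma$ by simultaneous rotations in these planes, through angles from 0 to $\pi/2$. This path has length at most $\pi\beta/2$. The initial subspace contains a nonzero vector in the window coordinates, and the final projector annihilates it. Subdividing the path gives

$$L\ge\frac2{\pi\beta}. \tag{17}$$

Now let $\sigma_1,\dots,\sigma_r$ be the singular values that are at least $\beta$. Pair each $i\le r$ with a different coordinate $i'$ below the window. For $\theta\in\mathbb R^r$, let $M(\theta)$ be $\Sigma$ conjugated by the rotations through $\theta_i$ in the planes $(i,i')$. It has period $\pi$ in each variable, and its leading eigenvectors are $z_i=e_i\cos\theta_i+e_{i'}\sin\theta_i$.

Fix a small $\rho>0$ and put $\ell=\lceil1/\rho\rceil$. The matrices

$$M_j(\theta)=(1-j/\ell)\,\sigma_1I+(j/\ell)M(\theta),\qquad0\le j\le\ell,$$

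belong to $\mathcal A$. Call two oriented $k$-spaces *compatible* if their oriented orthonormal bases satisfy $\det(Z_0^TZ_1)>0$. Orient the range of $P(\sigma_1I)$, and then orient the ranges of the $P(M_j(\theta))$ successively and compatibly. If a determinant vanishes, use a fixed measurable convention. The final orientation depends only on $M(\theta)$ and the seed.

By (2), the unit $k$-vector of the final oriented space has the form

$$z_1\wedge\dots\wedge z_r\wedge g(\theta),$$

where $g(\theta)$ represents an oriented subspace of the fixed $\nu$-dimensional window space. Adding $\pi$ to $\theta_i$ reverses $z_i$, so it also reverses $g$. Therefore all frequencies in the Fourier series of $g$ are odd in every variable.

Take $\theta$ uniform on $[0,2\pi]^r$ and let $\theta'=\theta+\zeta$, with independent $\zeta_i$ uniform on $[-\rho/\sigma_i,\rho/\sigma_i]$. Then $\|M(\theta)-M(\theta')\|\le\rho$. Parseval's identity and $|\sin jx|\le|j\sin x|$ give

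$$\mathbb E\|g(\theta)-g(\theta')\|^2\ge2-2\prod_{i\le r}\frac{\sin(\rho/\sigma_i)}{\rho/\sigma_i}=\frac{\rho^2}3\sum_{i\le r}\sigma_i^{-2}+o(\rho^2). \tag{18}$$

For an upper bound, note that compatibility is transitive among spaces whose projectors are at mutual distance below $1/2$. Indeed, the product of the three determinants is $\det(Z_0^TP_1P_2Z_0)$, which is positive because $\|Z_0^TP_1P_2Z_0-I\|<1$.

For each $j$, the four matrices $M_j(\theta),M_{j+1}(\theta),M_j(\theta'),M_{j+1}(\theta')$ are within $O(\rho)$ of one another. Apply the finite global constant and Markov's inequality. Outside an event of probability $O(\ell\rho^4)=O(\rho^3)$, the four projectors are at mutual distance below $1/2$ for every $j$. Induction on $j$ then shows that the two final spaces are compatible.

The inner product of their $k$-vectors is $\langle g(\theta),g(\theta')\rangle\prod\cos\zeta_i$. So $\langle g(\theta),g(\theta')\rangle$ is positive, and equals the product of at most $\nu$ cosines of principal angles. Consequently

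$$\|g(\theta)-g(\theta')\|^2\le2\nu\,\|P(M(\theta))-P(M(\theta'))\|^2.$$

The left side of (18) is therefore at most $2\nu L^2\rho^2+O(\rho^3)$. Letting $\rho\to0$ gives $L^2\ge(6\nu)^{-1}\sum_{i\le r}\sigma_i^{-2}$. Average this with the square of (17) and use $k-r\le\nu$. □

**Corollary 4.3.** *For $25\le d\le k\le n/4$, the infimum $L_*$ of the constants of all truncation rules satisfies*

$$c\Big(\sqrt{\frac kd}+\ln\frac nk\Big)\le\Delta L_*\le C\Big(\sqrt{\frac kd}+\ln\frac nk\Big).$$

*Proof.* The upper bound is (11). Apply Theorem 4.2 to the spectrum with $k-d$ values $3\Delta$, then $2d$ values $2\Delta$, and then zeros. This gives $\Delta L_*\ge c\sqrt{k/d}$. Combine it with Theorem 4.1. □

Randomization is also necessary: *if $d<k$ and $n>k+2d$, no deterministic truncation rule is continuous.* To see this, use the spectrum in the last proof. Let one leading eigenvector range over all lines in the span of itself and the null space. These lines form the projective space of dimension $n-k-d$.

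The family contracts within $\mathcal A$, so the ranges of a continuous rule would form a trivial bundle. By (2), this bundle is the sum of the tautological line bundle, a trivial bundle, and a bundle of rank $d$. The last would then have a nonzero Stiefel–Whitney class in degree $n-k-d>d$, which is impossible [15, §4].

## 5. Truncation and matrices with ill-determined numerical rank

Call $A\in\mathcal A$ *$K$-regular* if $\sigma_{k-d+1}\le K\Delta$ and at most $Kd$ singular values lie in $[\alpha-\Delta/2,\beta+\Delta/2]$. Thus $\Delta$ is comparable to $\sigma_k$, and $d$ is comparable to the number of singular values near $\sigma_k$. Nothing is assumed about gaps or singular vectors.

**Theorem 5.1.** *Let $d\ge25$, let $A$ be $K$-regular, and let $\tilde A\in\mathcal A$ with $\|E\|\le\Delta/4$. Then the rule (8) satisfies*

$$[\vartheta]_4\le C_K\frac{\|A_k^+\|_F}{\sqrt d}\,\|E\|. \tag{19}$$

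*Under the hypotheses of Theorem 4.2, every rule has $L\ge c_K\|A_k^+\|_F/\sqrt d$. The constants depend only on $K$.*

*Proof.* Along the path $A+\theta E$, the singular values and the ends of the window move by at most $\Delta/4$. So $\nu\le Kd$ throughout, and the maximum in the $i$th term of (10) is at least $\sigma_i(A)/(K+2)$. Also

$$1/\Delta\le K/\sigma_{k-d+1}\le K\|A_k^+\|_F/\sqrt d.$$

Now (12) gives (19). The lower bound follows from (16), since $\beta\le K\sigma_k$ and $\nu\le Kd$. □

Table 1 applies the theorem to the standard decay laws, with $\Delta=\sigma_{k+d}/3$ and $k$ large enough that $d\ge25$. In both cases, an interval of fixed ratio about $\sigma_k$ contains $O(d)$ singular values, and $\sum_{i\le k}\sigma_i^{-2}=O(d\sigma_k^{-2})$. All constants depend only on $a$.

| $\sigma_j$ | $d$ | TSVD: $1/(\sigma_k-\sigma_{k+1})$ | Rule (8) |
|---|---|---|---|
| $j^{-a}$, $a>0$ | $\lfloor k/2\rfloor$ | $k/\sigma_k$ | $1/\sigma_k$ |
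| $\exp(-j^a)$, $0<a<1$ | $\lceil k^{1-a}\rceil$ | $k^{1-a}/\sigma_k$ | $1/\sigma_k$ |

Table 1. Order of the sensitivity of the retained subspace.

For these spectra and $\|E\|\le\Delta/4$, the bound (15) becomes

$$\|\tilde x_P-x_P\|\le\chi\left(\frac{\|e\|+\|E\|\,\|x_P\|}{\sigma_k}+\frac{\|E\|\,\|r_P\|}{\sigma_k^2}\right),\qquad[\chi]_4\le C_a. \tag{20}$$

For Tikhonov regularization, the normal equations give

$$\tilde x_\lambda-x_\lambda=\tilde A_\lambda^I(e-Ex_\lambda)+(\tilde A^T\tilde A+\lambda^2I)^{-1}E^T(b-Ax_\lambda).$$

This yields a bound of the form (20), with $\lambda$ in place of $\sigma_k$. Since $\beta/\alpha$ is bounded, (9) shows that the accuracy is also preserved.

## 6. Determination of the numerical rank

Let $r_\tau(A)$ be the number of singular values greater than $\tau>0$. The rank is ill-determined in the sense of [10] when this number is sensitive to $\tau$.

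A *rank rule* assigns to every matrix and seed an integer $r(A)$ with $r_{\tau+\Delta}(A)\le r(A)\le r_\tau(A)$. Let $\Lambda_n$ be the infimum of the numbers $\Lambda$ for which some rank rule satisfies

$$\Pr\{r(A)\ne r(A+E)\}\le\Lambda\,\|E\|/\Delta\qquad\text{for all fixed }A,E.$$

A uniformly random threshold gives only $\Lambda=n$.

**Theorem 6.1.** *For all $n\ge1$, $\ c\,2^{\log^*n}\le\Lambda_n\le C\,2^{\log^*n}$.*

*Proof.* Consider sequences $1=x_0\ge x_1\ge\dots\ge x_n\ge x_{n+1}=0$. Give the index $i\in\{0,\dots,n\}$ the *mass* $x_i-x_{i+1}$ and the *margin* $\min(x_i,1-x_{i+1})$. Call $i$ *valid* if its margin is positive. Equivalently, it lies between the first and last indices of positive mass, inclusive.

Consider randomized choices of an index that are invalid with probability at most $\eta$ for each $x$. Let $L(n,\eta)$ be the infimum of their constants in $\Pr\{i(x)\ne i(x')\}\le L\|x-x'\|_\infty$. Then

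$$\Lambda_n\le L(n,0)\le2\Lambda_n.$$

For the first inequality, let $x_i$ be $(\sigma_i-\tau)/\Delta$ clipped to $[0,1]$. For the second, use diagonal matrices with $\sigma_i=\tau+2\Delta x_i$. Padding with zeros shows that $L(n,0)$ is nondecreasing in $n$.

*Upper bound.* Let $n=2^\ell-1$ and $0<\delta\le1/8$. Regard the indices as the leaves of a binary tree of depth $\ell$. The mass of a node is a difference of two entries of $x$, so it has Lipschitz constant 2. So does the largest mass $m_j$ at depth $j$, which is nonincreasing in $j$. Make three choices, with independent seeds.

1. Apply a rule for length $\ell$ to the numbers $(m_j-2\delta)/(1-4\delta)$, clipped to $[0,1]$. It returns $j$ with $m_j>2\delta$, and with either $j=\ell$ or $m_{j+1}<1-2\delta$.
2. Draw a threshold uniformly from $[\delta,2\delta]$. Take the leftmost node at depth $j$ whose mass exceeds it.
3. Take as candidates the end leaves of the node's two children, or the node itself if it is a leaf. Draw a threshold uniformly from $[0,\delta/2]$, and return the first candidate whose margin exceeds it.

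A candidate with margin above $\delta/2$ always exists. This is clear if the node is a leaf. Otherwise its heavier child has mass in $(\delta/2,1-2\delta)$. More than $\delta$ of the mass then lies on one side of that child, and the child's end leaf on that side qualifies.

Let $\|x-x'\|_\infty=\epsilon$. In the second choice, at most $2/\delta$ nodes have mass above $\delta$ for $x$ or $x'$. Each is treated differently with probability at most $2\epsilon/\delta$. The third choice adds at most $8\epsilon/\delta$. Hence

$$L(2^\ell-1,0)\le\frac2{1-4\delta}L(\ell,0)+\frac5{\delta^2}.$$

Put $n_0=2$ and $n_{j+1}=2^{n_j}-1$. A random threshold gives $L(2,0)\le2$. Taking $\delta=a_j^{-1/3}/8$ gives $L(n_j,0)\le a_j$, where $a_0=2$ and $a_{j+1}=2a_j+Ca_j^{2/3}$. Since $a_j\ge2^j$, the product $\prod(1+Ca_j^{-1/3})$ converges. Thus $a_j\le C2^j$. Finally, $n\le n_j$ for $j=\log^*n$.

*Lower bound.* We show that, for every integer $p\ge2$,

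$$L(n,\eta+1/p)\le\tfrac12L(p^n-1,\eta). \tag{21}$$

Regard $0,\dots,p^n-1$ as the leaves of a $p$-ary tree. Choose a uniformly random leaf $z$, with ancestors $B_0\supset\dots\supset B_n=\{z\}$, and put $j(i)=\max\{j:i\in B_j\}$.

Given a sequence $y$ of length $n$, place mass $(y_j-y_{j+1})/2$ at each end of $B_j$, for $0\le j\le n$. The resulting sequence is

$$x_i=\tfrac12(1-y_{j(i)+1})\quad(i>z),\qquad x_i=\tfrac12(1+y_{j(i-1)+1})\quad(1\le i\le z).$$

The map $y\mapsto x$ has Lipschitz constant $1/2$. Apply a rule to $x$, obtaining $i$, and return $j(i)$.

Let $j_0$ and $j_1$ be the first and last indices of positive mass for $y$. If $i$ is valid for $x$, then $i\in B_{j_0}$, so $j(i)\ge j_0$. Also, $x$ depends on $z$ only through $B_{j_1}$, so $j(i)>j_1$ has probability at most $1/p$. This proves (21).

Now put $n_0=1$, $p_j=2^{j+3}$ and $n_{j+1}=p_j^{n_j}-1$. Since $\sum1/p_j=1/4$,

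$$L(n_j,0)\ge2^jL(1,1/4)\ge2^{j-1}.$$

The last step compares $x_1=0$ with $x_1=1$. For $j\ge1$ we have $4n_{j+1}^2\le2^{4n_j^2}$. So $n_j\le n$ whenever $0\le j\le\log^*n-4$, which completes the proof. □

For differentially private interior points, the early bounds of the form $2^{O(\log^*n)}$ were later reduced to nearly $\log^*n$ [6]. Theorem 6.1 excludes such an improvement here. The reason is the factor $1/2$ in (21), which comes from dividing the mass between both ends of each block.

## 7. Conclusion

The need for a gap is a property of the exact TSVD. If $d\ge25$ singular vectors on each side of the cut-off, and those within a further distance $\Delta$, may be mixed, then one randomized truncation is stable on all matrices with $\sigma_{k+d}\ge2\Delta$. For $k\le n/4$ its constant has the best possible order. For the decay laws in Table 1 it matches standard-form regularization in both accuracy and sensitivity. The numerical rank itself can be chosen stably for every matrix, at a cost that grows extremely slowly but without bound.

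All these stability statements concern perturbations independent of the seed, and the absolute constants have not been optimized. Theorem 4.2 uses the fourth moment. It leaves open whether rules that occasionally jump can improve the term $\sqrt{k/d}$ in the first moment.

## Appendix: Proof of Lemma 3.1

**Gaussian estimates.** Let $W$ be a standard Gaussian matrix, and let $B_1,B_2$ be fixed. By [9, Proposition 10.1],

$$\mathbb E\|B_1WB_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|,\qquad\mathbb E\|B_1WB_2\|_F^2=\|B_1\|_F^2\|B_2\|_F^2.$$

Moments of a seminorm of a Gaussian vector are equivalent, so

$$\big[\,|B_1WB_2|\,\big]_{24}\le C\sqrt D\,|B_1|\,|B_2|. \tag{A1}$$

If $W$ is $r\times(r+l)$ with $l\ge4$, then $\Pr\{\|W^+\|>Cx\sqrt{r+l}/l\}\le x^{-l}$ for $x\ge1$ [9, Proposition 10.4]. For $l\ge25$ this gives

$$\big[\|W^+\|\big]_{24}\le C\sqrt{r+l}/l. \tag{A2}$$

More generally, let $W$ have $r$ columns, and let $\Theta$ be diagonal with entries in $[0,1]$ and $\operatorname{tr}\Theta^2\ge r+l$, for an integer $l\ge25$. Then

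$$\big[1/\sigma_{\min}(\Theta W)\big]_{24}\le C\sqrt{r+l}/l. \tag{A3}$$

Indeed, $\Theta^2$ dominates a convex combination of coordinate projectors of rank $r+l$. The function $\lambda_{\min}(W^T\Theta^2W)^{-12}$ is convex and nonincreasing in $\Theta^2$. So (A3) follows from (A2).

**A block decomposition.** By (5), $D\le\min(k,N-k)$. Put $p=\lceil D\rceil$. The indices with $\phi_i<1$ have $\psi_i=1$, so by (14) they contribute at most $2D$ to $\operatorname{tr}\Phi^2$. Hence at least $k-D$ indices have $\phi_i=1$.

Choose a set $T$ of $k-p$ such indices, and let $R$ be its complement. Subscripts denote row blocks, or diagonal blocks for $\Phi$ and $\Psi$. Terms involving $T$ are absent if $T$ is empty. We have $\|\Phi_R\|_F^2=p+D$ and $\|\Psi_T\|_F^2\le2D$. In particular $|\Phi_R|,|\Psi_T|\le3$.

Let the $p$ columns of $O$ be an orthonormal basis of $\ker G_T$, chosen as a function of $G_T$. Put

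$$Y=G_RG_T^+,\qquad Z=G_RO.$$

Conditioning on $G_T$ shows that $Z$ is standard Gaussian and independent of $Y$.

We claim that, for fixed $B_2$,

$$\big[\,|G_T^+B_2|\,\big]_{24}\le C|B_2|/\sqrt D. \tag{A4}$$

If $U_0$ has $r\le p$ orthonormal columns, then $U_0^T(G_TG_T^T)^{-1}U_0$ is inverse Wishart with $p+r$ degrees of freedom [16, Theorem 3.2.11]. Thus $[\|G_T^+U_0\|]_{24}\le C/\sqrt p$, by (A2).

Split the SVD of $B_2$ into consecutive groups of at most $p$ terms, all full except possibly the last. Let the $j$th group have left factor $U_j$ and largest singular value $s_j$. The right factors are mutually orthogonal. Hence both $\|G_T^+B_2\|^2$ and $\|G_T^+B_2\|_F^2/p$ are at most $\sum_js_j^2\|G_T^+U_j\|^2$. Since $\sum_js_j^2\le\|B_2\|^2+\|B_2\|_F^2/p$, Minkowski's inequality proves (A4).

Conditioning, (A1) and (A4) now give

$$\big[\,|B_1YB_2|\,\big]_{24}\le C|B_1||B_2|,\qquad\big[\|B_1Z\|\big]_{24}\le C\sqrt D|B_1|,$$

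$$\big[\|B_1YB_2Z\|\big]_{24}\le C\sqrt D|B_1||B_2|. \tag{A5}$$

We also need

$$\big[\|B_1YB_2YB_3\|\big]_{12}\le C|B_1||B_2||B_3|. \tag{A6}$$

Condition on $G_T$ and put $C_i=G_T^+B_i$ for $i=2,3$. The matrix in (A6) is $F(G_R,G_R)$, where $F(W,W')=B_1WC_2W'C_3$. Its conditional mean is $B_1C_2^TC_3$.

Let $W'$ be an independent copy of $W$. By Jensen's inequality, the moments of the centred matrix are bounded by those of

$$F(W,W)-F(W',W')=F(W_+,W_-)+F(W_-,W_+),\qquad W_\pm=(W\pm W')/\sqrt2.$$

The matrices $W_\pm$ are independent and Gaussian. Two applications of (A1) therefore bound the conditional $L^{12}$ norm, including the mean, by $CD|B_1||C_2||C_3|$. Hölder's inequality and (A4) give (A6).

**A one-sided estimate.** Let $z=\Psi y\in\mathcal G$ and $v=\Phi y$. Then $z_T=\Psi_Tv_T$, so

$$z_R=Y\Psi_Tv_T+Z\omega$$

for some $\omega\in\mathbb R^p$. Since $\Phi_Rz_R=\Psi_Rv_R$,

$$\|\omega\|\le\eta\|v\|,\qquad\eta=\frac{1+\|\Phi_RY\Psi_T\|}{\sigma_{\min}(\Phi_RZ)}.$$

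By (A5), and (A3) with $r=p$ and $l=\lfloor D\rfloor$, we have $[\eta]_{12}\le C/\sqrt D$.

Now $y_i=v_i$ if $\phi_i=1$, and $y_i=z_i$ otherwise. Splitting the columns of $B$ accordingly gives $By=B'v+B''z_R$ with $|B'|,|B''|\le|B|$. Therefore

$$By=B'v+B''Y\Psi_Tv_T+B''Z\omega. \tag{A7}$$

By (A5) and Hölder's inequality, for all such $y$ simultaneously,

$$\|By\|\le\xi_1\|\Phi y\|,\qquad[\xi_1]_8\le C|B|. \tag{A8}$$

The hypotheses of the lemma are unchanged when $(\Phi,\Psi,\mathcal G,k)$ is replaced by $(\Psi,\Phi,\mathcal G^\perp,N-k)$. So (A8) also holds for vectors $w$ with $\Phi w\in\mathcal G^\perp$, with $\|\Psi w\|$ on the right. Apply it to the map $w\mapsto\Phi_Rw_R$, and use $\|w_R\|\le\|\Psi w\|+\|\Phi_Rw_R\|$. This gives

$$\|w_R\|\le\xi_2\|\Psi w\|,\qquad[\xi_2]_8\le C. \tag{A9}$$

**The bilinear estimate.** The equation $G^T\Phi w=0$ implies $w_T=-Y^T\Phi_Rw_R$. Hence

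$$w^TBy=w_R^T\big(B_Ry-\Phi_RYB_Ty\big).$$

The first vector in parentheses is bounded by (A8). By (A7), the second has norm at most $\xi_3\|\Phi y\|$, where

$$\xi_3=\|\Phi_RYB_T'\|+\|\Phi_RYB_T''Y\Psi_T\|+\eta\,\|\Phi_RYB_T''Z\|.$$

Equations (A5) and (A6) give $[\xi_3]_8\le C|B|$. With (A9), the lemma follows for $\xi=\xi_2(\xi_1+\xi_3)$. □
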